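# AN ITERATED-LOGARITHM LOWER BOUND FOR THE PICARD–QUEYRANNE DENSITY ALGORITHM ON SPARSE RANDOM GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The algorithm of Picard and Queyranne finds the density of an $n$-node graph by solving a sequence of minimum cut problems. In experiments this sequence is very short. We show that its length $T$ is nevertheless unbounded on the random graph $G(n,c/n)$ for every fixed $c>0$. With high probability, $T=\Theta(\log n)$ if $c\le1$, and $T\ge\log^*n-O(1)$ if $c>1$. For $c\ge40$ we also prove that $T\le2\log^*n+O(1)$. In this range the leading constant depends on how well the limiting density can be approximated by rationals. It equals 1 for almost every $c\ge40$, but each number in $[1,2]$ is the leading constant for a dense set of $c\ge40$.

## 1. INTRODUCTION

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges, and let $e(S)$ count the edges with both ends in $S$. The density problem is

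$$\text{(P)}\qquad d=d(G)=\max_{\emptyset\ne S\subseteq V}\ \frac{e(S)}{|S|}.$$

Picard and Queyranne [15] reduce it, by the method of Dinkelbach [5], to a sequence of problems

$$(\mathrm P_\lambda)\qquad \max_{S\subseteq V}\ \ e(S)-\lambda|S|.$$

Each of these is a minimum cut problem.

**ALGORITHM:**

(0) Set $S_0=V$ and $k=0$.

(1) Put $\lambda_k=e(S_k)/|S_k|$, and let $S_{k+1}$ be the smallest optimal solution of $(\mathrm P_{\lambda_k})$.

(2) If $S_{k+1}$ is empty, stop with $d=\lambda_k$. Otherwise increase $k$ by one and return to (1).

We write $T$ for the number of cut problems solved.

**ILLUSTRATION 1:** Start with $K_5$ and a path on three nodes, and join each node of the path to one node of $K_5$. Attach three pendant nodes to $K_5$ and add eight isolated nodes. The algorithm discards the isolated nodes, then the pendant nodes, then the path. The successive ratios are $18/19$, $18/11$, $15/8$ and $2$, so $T=4$.

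It is shown in [15] that the sets $S_k$ are nested, which gives $T\le n$. The analysis of Radzik [16] improves this to $O(\log n)$. Observed values are very small. A single iteration sufficed for 90% of the small graphs tested in [15]. Hochbaum et al. [14] report between 2 and 14 parameter values on large instances of (P) and a related problem, and Harb, Yassin and Chekuri [12] make similar observations. We know of no earlier analysis of $T$ on random graphs.

One may therefore ask whether the bound of [15] can be lowered to a constant for typical graphs. We study the random graph $G(n,c/n)$, in which each edge is present independently with probability $c/n$. Anantharam and Salez [1] proved that its density converges in probability to a constant $\rho(c)$.

Let $\log^*x$ be the number of times the natural logarithm must be applied to $x$ to obtain a value at most 1. For fixed $c$, the following statements hold *whp*, that is, with probability tending to 1 as $n\to\infty$.

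| Average degree | Number of cut problems | |
|---|---|---|
| $c>1$ | $\log^*n-O(1)\le T=O(\log n/\log\log n)$ | Theorem 1 |
| $c\ge40$ | $T\le2\log^*n+O(1)$ | Theorem 2 |
| $c\ge40$, $\rho(c)$ not a Liouville number | $T=\log^*n+O(1)$ | Theorem 3 |
| a dense set of $c\ge40$, for any given $\alpha\in[1,2]$ | $T=(\alpha+o(1))\log^*n$ | Theorem 4 |
| $0<c\le1$ | $T=\Theta(\log n)$ | Theorem 5 |

Implied constants may depend on $c$ unless we say otherwise. These results count the iterations of this algorithm and are not lower bounds on the time needed to solve (P). In particular, Gallo, Grigoriadis and Tarjan [9] show how successive cut problems can share their work.

## 2. THE ALGORITHM AS REPEATED AVERAGING

This section collects known facts in the form needed later.

An *allocation* divides one unit per edge between the two ends of that edge. The *load* $\ell_v$ is the total received by node $v$. We fix an allocation minimizing $\sum_v\ell_v^2$. It is *balanced*: an edge whose ends have different loads gives its whole unit to the end of smaller load. The link between these loads and density is due to Hajek [10]; see also Fujishige [8].

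**LEMMA 1:**

(i) The set $L=\{v:\ell_v>\lambda\}$ is the smallest optimal solution of $(\mathrm P_\lambda)$, and $e(L)=\sum_{v\in L}\ell_v$. Consequently $d$ is the largest load, and $D=\{v:\ell_v=d\}$ is the largest optimal solution of (P).

(ii) If $K$ is a component of the subgraph induced by the nodes of load $r$, then $r|K|$ is an integer.

(iii) Let $Y\subseteq V$ and $E'\subseteq E$, where each end of each edge of $E'$ lies in $Y$ or has load at least $r$. If some allocation of $E'$ gives at least $r$ to every node of $Y$, then every node of $Y$ has load at least $r$.

**PROOF:** (i) Every set $S$ satisfies $e(S)-\lambda|S|\le\sum_{v\in S}(\ell_v-\lambda)$. Equality holds for $L$, which receives nothing from the edges leaving it.

(ii) Every edge gives either 0 or 1 to $K$.

(iii) Let $X$ consist of the nodes of $Y$ with load below $r$. At least $r|X|$ edges of $E'$ meet $X$. Their ends outside $X$ have load at least $r$, so the balanced allocation gives these edges entirely to $X$. Thus $\sum_{v\in X}\ell_v\ge r|X|$, and $X$ must be empty. ∎

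So $\lambda_{k+1}$ is the average of the loads exceeding $\lambda_k$. Let $\mu(r)$ be the proportion of nodes with load $r$. Define the *gap* $\varepsilon_k=d-\lambda_k$, taken to be zero after termination. If $\varepsilon_k>0$, then $D\subseteq S_{k+1}$ and

$$\varepsilon_{k+1}=\frac n{|S_{k+1}|}\sum_{\lambda_k<r<d}\mu(r)\,(d-r).\tag{1}$$

The first zero gap is $\varepsilon_{T-1}$. A positive gap is at least $n^{-2}$, since $d$ and $\lambda_k$ have denominators at most $n$.

The next lemma follows Radzik's argument [16].

**LEMMA 2:** Every graph has $T=O(\log n)$. If $|D|\ge\delta n$ for a fixed $\delta>0$, then $T=O(\log n/\log\log n)$.

**PROOF:** Assume $T\ge3$ and put $n_k=|S_k|$. For $k\le T-2$, the optimal value of $(\mathrm P_{\lambda_k})$ is $g_k=n_{k+1}(\lambda_{k+1}-\lambda_k)$. Evaluating its objective at $S_{k+2}$ gives $g_{k+1}\le g_k(1-n_{k+2}/n_{k+1})$.

For $0\le k\le T-3$, the factors in parentheses have sum at most $\log(n/|D|)$. Also $g_0\le n^2$ and $g_{T-2}\ge1/n$. The inequality of arithmetic and geometric means yields

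$$n^{-3}\le\left(\frac{\log(n/|D|)}{T-2}\right)^{T-2},$$

which implies both claims. ∎

**LEMMA 3:** Fix $0<a\le1\le b$. Let $x_0,x_1,\ldots\ge1$, with $x_0$ larger than a suitable constant.

(i) If $x_{k+1}\le\exp(x_k^b)$ for all $k$, then $\log^*x_k\le\log^*x_0+k+O(1)$.

(ii) If $x_{k+1}\ge\exp(x_k^a)$ for all $k$, then $\log^*x_k\ge\log^*x_0+k-O(1)$.

**PROOF:** In (i), the numbers $y_k=2bx_k^b$ satisfy $y_{k+1}\le2b\exp(y_k/2)\le\exp(y_k)$. In (ii), the numbers $y_k=ax_k^a/2$ satisfy $y_{k+1}\ge(a/2)\exp(2y_k)\ge\exp(y_k)$. Each substitution changes $\log^*$ by $O(1)$. ∎

## 3. A LOWER BOUND ON RANDOM GRAPHS

From now on $G=G(n,c/n)$. In this section $c>1$ is fixed. Put

$$H=(\log\log n)^{1/3},$$

and note that $\log^*H=\log^*n-O(1)$. The first lemma is standard; compare [1] and Ding and Du [4].

**LEMMA 4:** There are $\beta,\delta>0$ such that whp $d\ge1+2\beta$ and every set $S$ of fewer than $\delta n$ nodes has $e(S)\le(1+\beta)|S|$. In particular, whp $|D|\ge\delta n$ and $d\le c/\delta$. The same $\beta$ and $\delta$ can be used for all $c$ in a compact subinterval of $(1,\infty)$.

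**PROOF:** Whp the giant component has $\Omega(n)$ more edges than nodes [7], which provides $\beta$. The expected number of sets violating the second statement is at most

$$\sum_{1\le s<\delta n}\left(\frac{\mathrm en}s\right)^s\left(\frac{\mathrm ecs}{2n}\right)^{(1+\beta)s}=\sum_{1\le s<\delta n}\big(C(s/n)^\beta\big)^s,$$

where $C=C(c,\beta)$. This tends to zero if $\delta$ is small. Finally, $d\le m/|D|$ and whp $m\le cn$. Uniformity follows because the first two properties are monotone in the edge set. ∎

The obstacles to fast termination will be paths with a prescribed rational load. Let $r=p/q\ge1$, not necessarily in lowest terms, and put $\theta=r-1$. Define

$$b_1=\lfloor\theta\rfloor+1,\qquad b_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor\quad(2\le i\le q).$$

A *$(p,q)$-path on a set $U$* is a path $v_1\cdots v_q$ outside $U$ in which each $v_i$ has exactly $b_i$ edges to $U$ and no further edges apart from those of the path.

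Give each edge to $U$ entirely to its end on the path. From the edge $v_iv_{i+1}$, give the fractional part of $i\theta$ to $v_i$ and the rest to $v_{i+1}$. Every node of the path then receives exactly $r$, so $p$ edges meet the path.

Suppose all nodes of $U$ have load at least $r$. By Lemma 1(iii), the $q$ loads on the path are at least $r$. Their sum is at most $p$, so they all equal $r$.

**ILLUSTRATION 2:** The path in Illustration 1 is a $(5,3)$-path on $K_5$, with $b_1=b_2=b_3=1$. Its nodes receive $1+\frac23$, $\ \frac13+1+\frac13$ and $\frac23+1$.

Du [6] conjectured that the atoms of the limiting load distribution in $[1,\rho(c))$ are located at the rationals. For our purpose we need an explicit estimate of the mass at a rational in the finite graph.

**LEMMA 5:** There is a constant $h_0$ for which the following holds whp. For all integers $p,q,h$ with

$$1\le q\le h,\qquad h_0\le h\le H,\qquad 1\le p/q\le d-1/h,$$

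we have $\mu(p/q)\ge h^{-3q}$.

**PROOF:** Fix $p,q,h$ satisfying the first two conditions and $1\le p/q\le c/\delta$. Let $W$ consist of the last $\lceil n/h^2\rceil$ nodes. Expose $G'=G-W$, and let $d'$ be its density and $D'$ its largest densest set.

Suppose that $|D'|\ge\delta n$. Let $X$ count the sequences of nodes of $W$ that form a $(p,q)$-path on $D'$. The $b_i$ are at most $c/\delta$. Hence, conditionally on $G'$,

$$\mathbb EX\ge\left(\frac{|W|}2\right)^q\left(\frac cn\right)^{q-1}\left(1-\frac cn\right)^{qn}\prod_{i=1}^q\binom{|D'|}{b_i}\left(\frac cn\right)^{b_i}\ge n\,(Ch^2)^{-q},$$

where $C$ depends only on $c$. The right side is $n^{1-o(1)}$.

Each path counted is a component of $G[W]$. Two overlapping sequences can therefore both occur only if they are equal or reverses of each other. For disjoint sequences, the joint probability is the product of the two probabilities times $(1-c/n)^{-q^2}$. It follows that

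$$\operatorname{Var}X\le2\,\mathbb EX+O(q^2/n)(\mathbb EX)^2.$$

By Chebyshev's inequality, $X\ge\mathbb EX/2$ except with probability at most $n^{-1+o(1)}$. If $h_0\ge4C$, the paths then cover at least $X/2\ge nh^{-3q}$ nodes. There are $O(H^3)$ triples $(p,q,h)$, so whp this holds for every triple with $|D'|\ge\delta n$.

By Chernoff's bound, whp at most $2c|W|$ edges meet $W$, for every $h\le H$. Take $h_0>\max(4c/\delta,1/\beta)$. Considering the set $D\setminus W$ and using Lemma 4, we obtain

$$d'\ge d-\frac{2c|W|}{|D|}\ge d-\frac{4c}{\delta h^2}\ge d-\frac1h>1+\beta.$$

So $|D'|\ge\delta n$ does hold, again by Lemma 4.

Now apply Lemma 1(iii) to $Y=D'$ and the edges inside $D'$, allocated as in $G'$. It shows that every node of $D'$ has load at least $d'$ in $G$. If $p/q\le d-1/h$, then $p/q\le d'$, and all nodes of our paths have load $p/q$. ∎

**THEOREM 1:** For every fixed $c>1$, whp

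$$\log^*n-O(1)\le T=O(\log n/\log\log n).$$

**PROOF:** The upper bound follows from Lemmas 2 and 4.

Let $p,q,h$ be as in Lemma 5. Keeping only the term $r=p/q$ in (1) gives

$$\lambda_k<p/q\quad\Longrightarrow\quad\varepsilon_{k+1}\ge h^{-3q-1}\ge h^{-4q}.\tag{2}$$

The interval $(d-2/h,\,d-1/h]$ contains a multiple of $1/h$, and this multiple exceeds 1 because $h_0>1/\beta$. Taking $q=h$, we get, for every integer $h\in[h_0,H]$,

$$\varepsilon_k\ge2/h\quad\Longrightarrow\quad\varepsilon_{k+1}\ge h^{-4h}.\tag{3}$$

The initial gap $\varepsilon_0$ is the average of $d-\ell_v$. Whp at least $n\exp(-c)/2$ nodes are isolated, so $\varepsilon_0\ge\exp(-c)/2$. Enlarge the integer $h_0$ so that $\exp(-c)/2\ge2/h_0$, and define $h_{k+1}=h_k^{5h_k}$.

By (3) and induction, $\varepsilon_k\ge2/h_k>0$ whenever $h_k\le H$. Since $h_{k+1}\le\exp(h_k^2)$ for large $h_0$, Lemma 3(i) shows that $h_k\le H$ for all $k\le\log^*n-O(1)$. ∎

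**Remark:** The algorithm of [15] allows any initial set. The same proof, begun at $\max(h_0,\lceil2/\varepsilon_0\rceil)$, shows that whp every non-optimal initial set leads to at least $\log^*n-\log^*(1/\varepsilon_0)-O(1)$ cut problems.

## 4. AN UPPER BOUND FOR AVERAGE DEGREE AT LEAST 40

In this section $c$ may depend on $n$, subject to $40\le c\le n$. No constant depends on $c$. We write $\operatorname{den}(r)$ for the denominator of $r$ in lowest terms.

**LEMMA 6:** Whp $|V\setminus D|\le0.9\,n/c$.

**PROOF:** Whp $m/n=(1+o(1))c/2$. Since $e(D)\ge(m/n)|D|$, at most $(m/n)|V\setminus D|$ edges meet $V\setminus D$. We use Chernoff's bound in the following form: a binomial variable of mean $M$ reaches $x$ or beyond, on either side of $M$, with probability at most $\exp(x-M-x\log(x/M))$.

First take $s=\sigma n\le n/2$. There are at most $\exp\big(s(1+\log(1/\sigma))\big)$ sets of size $s$. Each spans at most $\sigma cs/2$ edges in expectation. For large $n$, it spans $(1-o(1))cs/2$ edges or more with probability at most

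$$\exp\big(-19s\,(\log(1/\sigma)-1+\sigma)\big).$$

For $\sigma\le1/2$ we have $19(\log(1/\sigma)-1+\sigma)\ge1+2\log(1/\sigma)$, since this holds at $1/2$ and the difference grows as $\sigma$ decreases. The expected number of such sets is thus at most $\sum_{1\le s\le n/2}(s/n)^s=o(1)$. So whp $|D|>n/2$.

Next take $s=\tau n$ with $0.9/c\le\tau\le1/2$. On average, a set of size $s$ meets $(cs/2)(2-\tau-1/n)$ edges. It meets at most $(1+o(1))cs/2$ edges with probability at most

$$\exp\big(-(cs/2)(\varphi(\tau)-o(1))\big),\qquad\text{where }\varphi(\tau)=1-\tau-\log(2-\tau).$$

We claim that $\varphi(\tau)/2-(1+\log(1/\tau))/c$ is bounded below by a positive constant. The function $\varphi$ is decreasing, so for $\tau\ge0.07$ the claim follows from $c\ge40$ and the table below.

| Range of $\tau$ | $20\varphi(\tau)$ is at least | $1+\log(1/\tau)$ is at most |
|---|---|---|
| $[0.42,\,0.5]$ | 1.89 | 1.87 |
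| $[0.25,\,0.42]$ | 2.45 | 2.39 |
| $[0.07,\,0.25]$ | 3.80 | 3.66 |

For $\tau\le0.07$ it follows from $\varphi(0.07)/2>0.13$ and $(1+\log(c/0.9))/c<0.12$.

The expected number of such sets of size $s$ is therefore $\exp(-\Omega(cs))$. As $cs\ge0.9n$, whp there are none of any size in this range, and the lemma follows. ∎

A random graph on $0.9\,n/c$ nodes with edge probability $c/n$ is subcritical. The set $V\setminus D$ depends on $G$, but the next proof shows that this dependence can only make its components smaller.

**LEMMA 7:** There is $\kappa>0$ such that whp, for all $Q\ge1$,

$$\sum_{r<d,\ \operatorname{den}(r)>Q}\mu(r)\le\exp(-\kappa Q).$$

**PROOF:** Put $N=\lfloor0.9\,n/c\rfloor$ and $2\kappa=\log(10/9)-0.1>0$. For any graph, let $Z_s$ count the nodes in components of size at least $s$. Call the graph *bad* if $Z_s>n\exp(-\kappa s)$ for some integer $s\ge1$. Adding nodes or edges preserves badness. By Lemma 1(ii), it suffices to show that whp $G-D$ is not bad.

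Consider first $G(N,c/n)$. Exploring the component of a given node shows that it has size at least $s$ with probability at most

$$\Pr\big[\operatorname{Bin}((s-1)N,c/n)\ge s-1\big]\le\exp(-2\kappa(s-1)).$$

Thus $\mathbb EZ_s\le n\exp(-2\kappa s)$, and Markov's inequality gives

$$\Pr[Z_s>n\exp(-\kappa s)]\le\exp(-\kappa s).$$

For each fixed $s$, this probability also tends to zero. Indeed, one edge changes $Z_s$ by at most $2s$, so $\operatorname{Var}Z_s=O(s^2n)$ by the Efron–Stein inequality. Summing over $s$ and using dominated convergence, we find that $G(N,c/n)$ is bad with probability $o(1)$.

Now fix a set $S$ with $|V\setminus S|\le N$. Condition on $G[S]=F$, where $S$ is a densest set of the graph $F$. The event $D=S$ is then equivalent to the following condition:

> Every nonempty $R\subseteq V\setminus S$ satisfies $e(S\cup R)-e(S)<d(F)\,|R|$.

Necessity is clear. For sufficiency, use the inequality $e(X)\le e(X\cap S)+e(S\cup X)-e(S)$. It gives $e(X)\le d(F)|X|$ for all $X$, strictly unless $X\subseteq S$.

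The condition is a decreasing event in the independent edges not contained in $S$, whereas badness of $G-S$ is increasing. By Harris's inequality [13], such events are negatively correlated. Hence

$$\Pr[\,G-S\text{ is bad}\mid D=S,\ G[S]=F\,]\le\Pr[\,G(N,c/n)\text{ is bad}\,]=o(1).$$

Averaging over $S$ and $F$ and applying Lemma 6 completes the proof. ∎

**THEOREM 2:** If $40\le c=c(n)\le n$, then whp

$$T\le2(\log^*n-\log^*c)+O(1),$$

with an absolute implied constant.

**PROOF:** Assume the conclusions of Lemmas 6 and 7, and $m\le0.6\,cn$. Then $n/|D|\le10/9$, $\ |V\setminus D|/|D|\le1/c$ and $d\le c$. Together with (1), these give

$$\varepsilon_0\le1,\qquad\varepsilon_{k+1}\le\varepsilon_k/c.\tag{4}$$

Fix $a\ge3$. The value $a=3$ suffices here, but other values are needed in Section 5. By (4), after $O(1)$ steps the gap is below both $1/c$ and any prescribed positive constant.

Consider a later step $k$ with $\varepsilon_k>0$, and put $Q=\varepsilon_k^{-1/a}$. We may assume that $4\exp(-\kappa Q)\le\exp(-\sqrt Q)$. Call the step *fast* if $\varepsilon_{k+1}\le\exp(-\sqrt Q)$, and *slow* otherwise.

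Two rationals with denominators at most $Q$ differ by at least $Q^{-2}>\varepsilon_k$. So the interval $(\lambda_k,d)$ contains at most one of them. If it contains none, the step is fast by (1) and Lemma 7. If it contains one, say $r$, then

$$\varepsilon_{k+1}\le\frac{d-r}{40}+2\exp(-\kappa Q).$$

In a slow step the last term is less than $\varepsilon_{k+1}/2$, so $\varepsilon_{k+1}<d-r$. Every slow step therefore passes a rational $r$ with

$$\lambda_k<r<\lambda_{k+1},\qquad0<d-r<\varepsilon_k\le\operatorname{den}(r)^{-a}.\tag{5}$$

After such a step, $(\lambda_{k+1},d)$ contains no rational with denominator at most $Q$, and hence $\varepsilon_{k+2}\le2\exp(-\kappa Q)$.

Whether step $k$ is fast or slow, we have shown that

$$\varepsilon_{k+2}\le\exp\big(-\varepsilon_k^{-1/(2a)}\big).\tag{6}$$

Apply Lemma 3(ii) to the reciprocals of every second gap. These start at $c$ or above, and the gap is zero once it falls below $n^{-2}$. ∎

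In particular, $T$ is bounded whp when $c\ge\log\log n$.

**Remark:** The look-ahead method of Dadush, Koh, Natura and Végh [3] also tries the value $2\lambda_{k+1}-\lambda_k$, and keeps it only if it is still below $d$. By (4), this value always exceeds $d$ when $\varepsilon_k>0$. So for $c\ge40$ that method, started at $m/n$, whp produces the same iterates as the algorithm above.

## 5. EXTENSIONS

Throughout this section $c$ is fixed.

### 5.1 The Rate of Convergence of the Density

By (5), slow steps come from good rational approximations of $d$. To replace $d$ by $\rho(c)$, we need a rate in the limit theorem of [1]. We obtain one from projected gradient descent, which Harb, Quanrud and Chekuri [11] used to compute loads. Continuity and monotonicity of $\rho$ are already noted in [1, 4].

**LEMMA 8:** If $c>1$, then whp $|d-\rho(c)|\le1/H$. On compact subintervals of $(1,\infty)$, the function $\rho$ is strictly increasing and Lipschitz, with a Lipschitz inverse.

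**PROOF:** Describe an allocation by $x\in[0,1]^E$, where $x_{uv}$ is the share of a designated end $u$. Put

$$\Psi(x)=\sum_v\ell_v(x)^2,\qquad\|z\|^2=\sum_{uv\in E}(\deg u+\deg v)\,z_{uv}^2.$$

By Cauchy–Schwarz, $\Psi(x+z)\le\Psi(x)+\nabla\Psi(x)\cdot z+\|z\|^2$. Start from $x^0\equiv1/2$, and obtain $x^{t+1}$ by minimizing this upper bound, taken at $x=x^t$, over the cube. Explicitly, $x_{uv}$ is replaced by the point of $[0,1]$ nearest to

$$x_{uv}-\frac{\ell_u(x)-\ell_v(x)}{\deg u+\deg v}.$$

For a convex function with this upper bound and a minimizer $x^*$, projected gradient descent satisfies $\Psi(x^t)-\Psi(x^*)\le\|x^0-x^*\|^2/t$ [2, Theorem 10.21]. The balanced load vector is the point of least Euclidean norm in the convex set of load vectors. Therefore

$$\sum_v\big(\ell_v(x^t)-\ell_v\big)^2\le\Psi(x^t)-\Psi(x^*)\le\frac1t\sum_v(\deg v)^2,$$

and whp the last sum is $O(n)$.

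Let $\Phi_G(\lambda)$ be the average over $v$ of $\min\{1,(\ell_v-\lambda)^+\}$. Let $\Phi_G^t(\lambda)$ be the same average with $\ell_v(x^t)$ in place of $\ell_v$. By the last display, whp these differ by $O(t^{-1/2})$ for all $t\ge1$ and all $\lambda$.

The number $\ell_v(x^t)$ depends only on the ball of radius $t+1$ about $v$. So it is also defined at the root of a Galton–Watson tree with Poisson$(c)$ offspring. Let $f_t(\lambda)$ be the expectation of $\min\{1,(\ell_v(x^t)-\lambda)^+\}$ at that root.

For $t\le\log\log n$, the balls about two given nodes have expected size $n^{o(1)}$. Breadth-first exploration, stopped at $n^{1/4}$ nodes, couples them with the balls in two independent trees, with failure probability $O(n^{-1/5})$. Thus $\Phi_G^t(\lambda)$ has mean $f_t(\lambda)+O(n^{-1/5})$ and variance $O(n^{-1/5})$.

Apply Chebyshev's inequality at the multiples of $1/t$, and note that all these functions are 1-Lipschitz in $\lambda$. We find a constant $C$ such that whp

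$$|\Phi_G(\lambda)-f_t(\lambda)|\le Ct^{-1/2}\qquad(1\le t\le\log\log n,\quad0\le\lambda\le c/\delta).$$

Call a graph *typical* if it satisfies these inequalities and the conclusions of Lemma 4. Let $G$ and $G'$ be typical, with $n\le n'$ nodes and densities $d$ and $d'$. At $\lambda=\min(d,d')$, one of $\Phi_G,\Phi_{G'}$ vanishes and the other is at least $\delta\min\{1,|d-d'|\}$. Taking $t=\lfloor\log\log n\rfloor$ gives

$$|d-d'|=O\big((\log\log n)^{-1/2}\big).$$

Letting $n'\to\infty$ along typical graphs with $d'\to\rho(c)$ proves the first claim.

For the second, let $c<c'$. Obtain $G(n,c'/n)$ by adding independent edges to $G(n,c/n)$. Whp the set $D$ gains $(1+o(1))(c'-c)|D|^2/(2n)$ edges. Conversely, obtain $G(n,c/n)$ by keeping each edge of $G(n,c'/n)$ with probability $c/c'$. Whp the largest densest set keeps a proportion $c/c'+o(1)$ of its edges. Hence

$$\rho(c)+\frac\delta2(c'-c)\le\rho(c')\le\frac{c'}c\,\rho(c).\qquad∎$$

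### 5.2 Almost All Average Degrees Above 40

Write $\rho=\rho(c)$. Let $M_a(n)$ count the rationals $r$ with

$$\operatorname{den}(r)\le n\qquad\text{and}\qquad|\rho-r|\le2\operatorname{den}(r)^{-a}.$$

The number $\rho$ is a *Liouville number* if $M_a$ is unbounded for every $a$. These numbers are transcendental and form a set of Lebesgue measure zero.

**THEOREM 3:** For fixed $c\ge40$ and $a\ge3$, whp

$$T\le\log^*n+M_a(n)+O(1).\tag{7}$$

Consequently, if $\rho(c)$ is not a Liouville number, then whp $T=\log^*n+O(1)$. This is the case for almost every $c\ge40$.

**PROOF:** We continue the proof of Theorem 2. By Lemma 3(ii) and the monotonicity of the gaps, there are at most $\log^*n+O(1)$ fast steps. Once the gap is below $1/H$, inequality (6) leaves at most $2(\log^*n-\log^*H)+O(1)=O(1)$ steps.

It remains to count the slow steps with $\varepsilon_k\ge1/H$. By (5) and Lemma 8, each passes a rational $r$ with

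$$|\rho-r|\le\varepsilon_k+1/H\le2\operatorname{den}(r)^{-a},\qquad\operatorname{den}(r)\le H\le n.$$

Different steps pass different rationals. This proves (7).

If $\rho$ is not a Liouville number, choose $a$ with $M_a$ bounded and combine (7) with Theorem 1. By Lemma 8, the inverse of $\rho$ maps null sets to null sets, which gives the last statement. ∎

### 5.3 Average Degrees with a Prescribed Number of Iterations

The factor 2 between Theorems 1 and 2 cannot be removed. By choosing $c$, one can decide separately for each level of the exponential tower whether it costs one iteration or two.

**THEOREM 4:** Let $A$ be any set of positive integers. There is a dense set of $c\in[40,\infty)$ for each of which, whp,

$$T=\log^*n+\big|A\cap[1,\log^*n]\big|+O(1).$$

In particular, $T=2\log^*n+O(1)$ whp for a dense set of $c\ge40$. For each $\alpha\in[1,2]$, there is also a dense set of $c\ge40$ for which $T/\log^*n\to\alpha$ in probability.

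**PROOF:** Put $Q_j=2^{2^j}$, so that $Q_j^{2^l}=Q_{j+l}$. Define

$$s_1=3,\qquad t_i=2^{s_i+1},\qquad s_{i+1}=2t_i.$$

Lemma 3 gives $\log^*Q_{s_i}=i+O(1)$. Let $J$ be the set of positive integers lying in none of the open intervals $(s_i,t_i)$ with $i\in A$. Choose $c\ge40$ so that

$$\rho=\rho(c)=y+\sum_{j\in J}\frac1{Q_j}$$

for some dyadic rational $y$. By Lemma 8, such values of $c$ are dense.

Let $\rho_j$ be the sum of $y$ and the terms of index at most $j$. For large $j$, the number $\rho_j$ is a multiple of $1/Q_j$, and $\operatorname{den}(\rho_j)=Q_j$ if $j\in J$. If $j'$ is the first element of $J$ after $j$, then

$$1/Q_{j'}<\rho-\rho_j<2/Q_{j'}.\tag{8}$$

*Upper bound.* Suppose that $q=\operatorname{den}(r)$ is large and $|\rho-r|\le2q^{-4}$. Let $j$ be least with $Q_j\ge4q$, so that $Q_j<16q^2$. If $r\ne\rho_j$, then

$$|\rho-r|\ge\frac1{qQ_j}-\frac2{Q_j^2}\ge\frac1{2qQ_j}>\frac1{32q^3},$$

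which is impossible for $q\ge64$.

So $r=\rho_l$ for some large $l\in J$, and $q=Q_l$. If $l+1\in J$, then (8) gives $\rho-r>q^{-2}$, which is also impossible. Hence $l=s_i$ for some $i\in A$. It follows that $M_4(n)\le|A\cap[1,\log^*n]|+O(1)$, and (7) applies.

*Lower bound.* Assume (2), (3) and $|d-\rho|\le1/H$, all of which hold whp. Let $i$ exceed a suitable constant and satisfy $Q_{s_{i+1}}\le H$. We claim that $\varepsilon_k\ge2/Q_{s_i}$ implies

$$\varepsilon_{k+1}\ge2/Q_{s_{i+1}},\qquad\text{and even}\quad\varepsilon_{k+2}\ge2/Q_{s_{i+1}}\ \text{ if }i\in A.$$

Write $s=s_i$, $t=t_i$ and $q=Q_s$. By (3) with $h=q$, and because $s+2^s+2\le t-1$,

$$\varepsilon_{k+1}\ge q^{-4q}=\frac1{Q_{s+2^s+2}}\ge\frac1{Q_{t-1}}>\frac3{Q_t}.$$

This proves the first part of the claim.

Now let $i\in A$, and put $h=2Q_t\le H$. The first element of $J$ after $s$ is $t$. So (8) and $|d-\rho|\le1/h$ give

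$$\frac1h\le d-\rho_s\le\frac3{Q_t}<\varepsilon_{k+1}.$$

Thus $\lambda_{k+1}<\rho_s\le d-1/h$. The rational $\rho_s$ has denominator $q$ and exceeds 1 for large $i$. By (2),

$$\varepsilon_{k+2}\ge h^{-4q}\ge Q_t^{-8q}=\frac1{Q_{t+2^s+3}}\ge\frac2{Q_{2t}},$$

and the claim is proved.

Since whp $\varepsilon_0\ge\exp(-c)/2$, we can apply the claim first with $k=0$ and a constant $i$. We can then repeat it for all $i$ up to $\log^*n-O(1)$. Each $i$ accounts for one iteration with positive gap, and each $i\in A$ for a second one. This gives the lower bound.

For the last two statements, take $A$ to be all positive integers, or a set of natural density $\alpha-1$. ∎

### 5.4 Average Degree at Most One

Without a giant component, a random graph already attains the worst-case order given by Lemma 2.

**THEOREM 5:** For every fixed $0<c\le1$, whp $T=\Theta(\log n)$.

**PROOF:** Only the lower bound is needed. Let $X_s$ count the tree components with $s$ nodes, and put

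$$y_s=\frac{s^{s-2}c^{s-1}\exp(-cs)}{s!}.$$

For $c\le1$, it is classical [7] that $\sum_ssy_s=1$ and $\sum_sy_s=1-c/2$.

For $s\le n^{0.1}$, Cayley's formula gives $\mathbb EX_s=ny_s+O(s^2)$. One edge changes $X_s$ by at most 2, so $\operatorname{Var}X_s=O(n)$. Hence whp $|X_s-ny_s|\le n^{0.6}$ for all $s\le n^{0.1}$, and $|m-cn/2|\le n^{0.6}$.

While $\lambda_k<1$, put $z_k=1/(1-\lambda_k)$. Then $z_0\le2+o(1)$. Adding a neighbour to a set increases the objective of $(\mathrm P_{\lambda_k})$, so $S_{k+1}$ is a union of components. It omits exactly the trees with at most $z_k$ nodes. For $z_k\le n^{0.1}$, it follows that

$$\frac{|S_{k+1}|}n=1-\frac1n\sum_{s\le z_k}sX_s=\sum_{s>z_k}sy_s+O(n^{-0.2}),$$

$$\frac{|S_{k+1}|-e(S_{k+1})}n=1-\frac mn-\frac1n\sum_{s\le z_k}X_s=\sum_{s>z_k}y_s+O(n^{-0.2}).$$

Suppose that $y_{\lfloor z_k\rfloor+1}\ge n^{-0.05}$, which forces $z_k\le n^{0.05}$. Then both quantities are positive. The algorithm continues with $\lambda_{k+1}<1$, and

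$$z_{k+1}=\big(1+O(n^{-0.15})\big)\,\frac{\sum_{s>z_k}sy_s}{\sum_{s>z_k}y_s}.$$

If $c<1$, the ratio $y_{s+1}/y_s=c\exp(-c)(1+1/s)^{s-2}$ lies between $c\exp(-c)/2$ and $c\exp(1-c)<1$. Our supposition therefore holds while $z_k$ is at most a small constant times $\log n$, and in that range $z_{k+1}\le z_k+O(1)$.

If $c=1$, then $y_s=\Theta(s^{-5/2})$. The supposition holds while $z_k\le n^{0.01}$, and in that range $z_{k+1}=O(z_k)$.

In both cases, $\Omega(\log n)$ iterations are needed to leave the range. ∎

## CONCLUSION

On random graphs of fixed average degree $c\ge40$, the bound of $n$ cut problems in [15] can be lowered to $2\log^*n+O(1)$. This is best possible for a dense set of $c$, while for almost every $c\ge40$ the count is $\log^*n+O(1)$. No constant bound holds for any fixed $c>0$.

For $1<c<40$ we have proved the lower bound $\log^*n-O(1)$, but only the upper bound $O(\log n/\log\log n)$. The constant 40 was not optimized. We expect the order $\log^*n$ throughout $c>1$, although a proof would need a replacement for the subcriticality argument of Lemma 7.
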